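# Chasing Convex Bodies in the Plane with Six Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Linial proved that a player who must visit a sequence of nonempty closed convex sets in the Euclidean plane, revealed one at a time, can stay within a constant factor of the shortest possible route. We give a short, self-contained proof with the constant 45. At each step the player computes the values of six off-line optimization problems, and its position is a linear function of the last three. Unlike the simplest earlier proofs, the argument uses no Steiner point, no integration, and no differentiation. Those proofs work in every dimension and give a better constant; ours is specific to the plane.

## 1. Introduction

Let $F_1,\ldots,F_n$ be nonempty closed convex subsets of the Euclidean plane, called *requests*. A *solution* is a sequence of points $y(t)\in F_t$, preceded by a given initial point $y(0)$. Its *cost* is

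$$\sum_{t=1}^n |y(t)-y(t-1)|.$$

We write OPT for the least cost of a solution. An *on-line* algorithm must choose its $t$th point knowing only $F_1,\ldots,F_t$, and it is *$C$-competitive* if it always pays at most $C\cdot\mathrm{OPT}$. Our purpose is to give a simple proof of the main theorem of Friedman and Linial [5], which they state with an unspecified constant.

**Theorem 1.1.** *There is a deterministic $45$-competitive on-line algorithm for chasing nonempty closed convex sets, bounded or not, in the Euclidean plane.*

The proof in [5] reduces convex sets to half-planes, passes to continuous time, and divides time into rounds of several types, each with its own geometric analysis. Bubeck, Lee, Li, and Sellke [3] later extended the theorem to $\mathbf R^d$.

The simplest proofs we know of are those of Argue, Gupta, Guruganesh, and Tang [1] and of Sellke [6]. Both use the Steiner point, following the treatment of nested requests in [2], and the *work function*, which is the least cost of serving the requests so far and ending at a given point. In [1] the player moves to the Steiner point of a level set of the work function. The level is chosen by doubling, and a reflection argument shows that the integral defining this point lies in the request. In [6] the player integrates the concave conjugate of the work function over the sphere. Membership in the request then follows from almost-everywhere differentiability and the divergence theorem. These proofs give more than Theorem 1.1: Sellke's ratio in $\mathbf R^d$ is $d$, which is optimal up to a constant factor [4].

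In both proofs a single move is an average over a continuum of off-line problems, one for each direction. We show that in the plane no averaging is needed. Apart from the existence of minima, we use only two general facts:

- a point outside a closed convex set is strictly separated from it by a line;
- a local minimum of a convex function on a convex set is global.

Here is the idea. Three off-line problems give a point $c$ such that the request meets each of three $120^\circ$ wedges around $c$. This does not put $c$ in the request, but meeting the three opposite wedges as well would do so. We therefore repeat the construction with the directions reversed, now charging the off-line solution for ending far from $c$. The new point $p$ has the three opposite wedges automatically. The extra charge forces $p$ onto a segment from $c$ to the request, so $p$ keeps the first three wedges too.

Some ingredients are borrowed. Our first three numbers are, up to scaling, values of Sellke's conjugate work function. Paying for movement with quantities that only increase is the method of [2] and [6]. Lemma 2.1 is a relative of the known fact that a compact planar convex set contains the center of its bounding rectangle (see [7, Lemma 6.2]). Finding a rough center and then correcting it is reminiscent of Shvartsman's projection algorithm for Lipschitz selections [8]. The second triple of numbers, and Lemma 2.3 about it, appear to be new.

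Section 2 contains the whole proof. Section 3 discusses variants and an open question.

## 2. Chasing in the Plane

### 2.1. *Coordinates and Wedges*

Identify the plane with

$$E=\{x\in\mathbf R^3 \mid x_1+x_2+x_3=0\},$$

with the initial point at the origin. The indices $j,k$ range over $\{1,2,3\}$. Let $\pi\colon\mathbf R^3\to E$ be the orthogonal projection. It subtracts the same number from all three coordinates, and so preserves their order. The three wedges

$$V_k=\{v\in E \mid v_k\le v_j \text{ for all } j\}$$

divide $E$ into angles of $120^\circ$.

**Lemma 2.1.** *Let $p\in E$. If a closed convex set $F\subset E$ meets all six wedges $p\pm V_k$, then $p\in F$.*

*Proof.* Otherwise there is a $\nu\in E$ with $\langle\nu,x-p\rangle>0$ for all $x\in F$. Two coordinates of $\nu$, say $\nu_2$ and $\nu_3$, are both $\ge0$ or both $\le0$. Then

$$\langle \nu,v\rangle=\nu_2(v_2-v_1)+\nu_3(v_3-v_1)$$

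is $\le 0$ throughout $-V_1$ or throughout $V_1$. So $F$ misses $p-V_1$ or $p+V_1$. □

### 2.2. *The Algorithm*

At time $t$, let $Y$ range over the closed convex set $F_1\times\cdots\times F_t$ of solutions to the requests seen so far. Write $y$ for the last point of $Y$, and $w(Y)$ for three times its cost. The function $w$ is convex. The player computes

$$a_k=\min_Y\,\{y_k+w(Y)\}, \tag{2.1}$$

$$b_k=\max_Y\,\{y_k-w(Y)-2h(y)\},\qquad\text{where } h(y)=\max_j\,(y_j-a_j), \tag{2.2}$$

and **moves to $p=\pi(b)$.** We also set $c=\pi(a)$. When the time matters we write $a(t)$, $p(t)$, and so on. At time $0$ there is only the empty solution, with $y=0$ and $w=0$, so $a=b=p=0$.

Since $|y_k|\le w/3$ and $h\ge y_k-a_k$, each of the continuous functions $w+y_k$, $\;w+h$, and $w+2h-y_k$ is at least $2w/3$ minus a constant. Hence each attains its minimum over $Y$.

### 2.3. *Meeting the Request*

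Fix $t\ge1$ and put $F=F_t$.

**Lemma 2.2.** *If $Y$ attains $a_k$, then $y\in c+V_k$. If $Y$ attains $b_k$, then $y\in p-V_k$. In particular, $F$ meets all of these wedges.*

*Proof.* In the first case $y_k-a_k=-w(Y)\le y_j-a_j$ for all $j$. In the second, $y_k-b_k=w(Y)+2h(y)\ge y_j-b_j$ for all $j$. □

**Lemma 2.3.** *The point $p$ lies on a segment from $c$ to a point of $F$.*

*Proof.* Let $Z$ minimize $w+h$, with value $m$ and last point $z\in F$. We claim that the two largest coordinates of $z-a$ are equal. Suppose instead that the $k$th is strictly the largest. Then $w+h$ agrees near $Z$ with the convex function $w+y_k-a_k$. So $Z$ is a local, hence a global, minimizer of $w+y_k$. By Lemma 2.2 the $k$th coordinate of $z-a$ is then the smallest, a contradiction.

After renumbering, therefore,

$$z-a=(h(z)-r,\;h(z),\;h(z))\qquad\text{with } r\ge0 .$$

Now rewrite (2.2) as

$$a_k-b_k=\min_Y\,\bigl\{[\,w(Y)+h(y)\,]+[\,h(y)-(y_k-a_k)\,]\bigr\}.$$

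The first bracket is always at least $m$, and the second at least $0$. At $Y=Z$ the first equals $m$, and the second equals $r,0,0$ for $k=1,2,3$. Hence

$$a-b=(m+s,\;m,\;m)\qquad\text{with } 0\le s\le r .$$

Applying $\pi$ gives $z=c-r\,\pi(1,0,0)$ and $p=c-s\,\pi(1,0,0)$. □

**Corollary 2.4.** *The point $p$ lies in $F$.*

*Proof.* By Lemma 2.3, $p=(1-\theta)c+\theta z$ with $z\in F$ and $0\le\theta\le1$. By Lemma 2.2, $F$ contains a point $c+v$ with $v\in V_k$. So it also contains

$$(1-\theta)(c+v)+\theta z=p+(1-\theta)v\in p+V_k .$$

Since $F$ meets each $p-V_k$ as well, Lemma 2.1 applies. □

### 2.4. *The Cost*

**Lemma 2.5.** *The player pays at most $45\cdot\mathrm{OPT}$.*

*Proof.* Put $q_k=2(a_1+a_2+a_3)-b_k$. Then $p=-\pi(q)$, and

$$q_k=\min_Y\,\bigl\{w(Y)-y_k+2\max(y_1+a_2+a_3,\;\,a_1+y_2+a_3,\;\,a_1+a_2+y_3)\bigr\}. \tag{2.3}$$

Every solution at time $t$ extends a solution at time $t-1$ by one step, of length $\delta$ say. This step raises $w$ by $3\delta$ and changes each $y_j$ by at most $\delta$. By (2.1), each $a_k$ is therefore nondecreasing in time. It follows that the terms after $w(Y)$ in (2.3) drop by at most $\delta+2\delta$, so each $q_k$ is nondecreasing too. As $q(0)=0$,

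$$\sum_{t=1}^n|p(t)-p(t-1)|\le\sum_{t=1}^n\sum_k\bigl(q_k(t)-q_k(t-1)\bigr)=\sum_k q_k(n).$$

At time $n$ take an optimal solution $Y$, so that $w=3\cdot\mathrm{OPT}$. Since $a_j\le y_j+w$ and $y_1+y_2+y_3=0$, each entry of the maximum in (2.3) is at most $2w$. Thus $q_k(n)\le5w-y_k$, and $\sum_kq_k(n)\le15w=45\cdot\mathrm{OPT}$. □

Corollary 2.4 and Lemma 2.5 prove Theorem 1.1.

## 3. Remarks and Variants

### 3.1. *The Need for the Second Step*

The player cannot simply move to $c$. Suppose the first request is the line $x_1=1$. Its points are $(1,-\frac12+\sigma,-\frac12-\sigma)$, of norm $\sqrt{3/2+2\sigma^2}$. Then $a_1=1+3\sqrt{3/2}$, while a small $\sigma$ of the appropriate sign shows that $a_2=a_3<-\frac12+3\sqrt{3/2}$. Hence $c_1=\frac23(a_1-a_2)>1$, and $c$ is off the line.

### 3.2. *The Constant*

The factor $3$ in $w$ only has to bound the Lipschitz constants on $E$ of the functions $2y_j-y_k$ (including $j=k$). It can therefore be lowered to $\sqrt{14/3}$, and the minima are still attained. Also, $\pi$ shortens each coordinate vector by the factor $\sqrt{2/3}$. The same proof then gives the ratio

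$$15\sqrt{14/3}\,\sqrt{2/3}=10\sqrt7<26.5 .$$

This is slightly below the ratio $28.53\ldots$ stated in [5] for lines alone, though well above Sellke's ratio of $2$ for the plane.

### 3.3. *Sets That Are Not Closed*

Given arbitrary nonempty convex requests and $\varepsilon>0$, run the algorithm on their closures, and answer $F_t$ by one of its points within $\varepsilon2^{-t-1}$ of $p(t)$. The cost is at most $45\cdot\mathrm{OPT}+\varepsilon$, where OPT is now an infimum. No algorithm can avoid an additive term here: if the only request is an open half-plane with the initial point on its boundary, then $\mathrm{OPT}=0$ while every solution has positive cost.

### 3.4. *Higher Dimensions*

Formulas (2.1) and (2.2) make sense in $\mathbf R^d$ with $d+1$ coordinates, but the proof uses the plane in two places. In Lemma 2.1, all but one of the coordinates of $\nu$ share a sign. In Lemma 2.3, a single tie confines $z$ to one of finitely many rays from $c$. Neither deduction is available for $d\ge3$.

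**Question 3.1.** For $d\ge3$, is there a competitive algorithm for chasing closed convex sets in $\mathbf R^d$ that consists of $d$ stages like (2.1) and (2.2), each computing $d+1$ numbers?
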